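# Lower complexity bounds for the affine-scaling interior-point CBB method

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how slow the affine-scaling cyclic Barzilai–Borwein method of Hager, Mair and Zhang can be when its Armijo parameter is small. For large odd $n$, we construct unpenalized positron emission tomography problems with $n$ pixels, $n$ detectors and widely separated counts on which the method, started from the uniform image, stalls for a number of iterations equal to a tower of exponentials of height $(n-1)/2$. For the classical nonmonotone line search and polynomially bounded normalized parameters, a tower of height $O(n)$ is also an upper bound. Further examples have two variables, moderate data and a small stepsize safeguard. In them, the affine scaling stabilizes a zigzag, and the iteration count is at least proportional to the condition number on an open set of starting points. Finally, a damped monotone variant with bounded spectral parameter has polynomial complexity on the tomography problem.

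**Keywords** Affine-scaling · Cyclic Barzilai–Borwein method · PET · Lower bounds · Condition number

**Mathematics Subject Classification** 90C25 · 90C60 · 65Y20

## 1 Introduction

This paper concerns the worst-case behavior of an interior point method for the problem

$$\min\{f(\mathbf x):\mathbf l\le \mathbf x\le\mathbf u\}.$$

The method is the affine-scaling cyclic Barzilai–Borwein algorithm (AS_CBB) of Hager, Mair and Zhang [13]. Write $\mathbf g=\nabla f$. Given an interior point $\mathbf x_1$, the iteration is

$$\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k,\qquad d_{ki}=-\frac{g_i(\mathbf x_k)}{\lambda_k+|g_i(\mathbf x_k)|/X_{ki}}, \tag{1.1}$$

where $X_{ki}=x_{ki}-l_i$ if $g_i(\mathbf x_k)>0$, and $X_{ki}=u_i-x_{ki}$ otherwise. The stepsize $s_k\in(0,1]$ comes from a nonmonotone Armijo search with parameter $\delta$.

The scalar $\lambda_k$ follows the cyclic version [8] of the Barzilai–Borwein (BB) rule [3]. Fix a cycle length $m\ge1$ and a safeguard $\lambda_0>0$. Whenever $k$ is a multiple of $m$, set

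$$\lambda_{k+1}=\dots=\lambda_{k+m}=\max\{\lambda_0,q_k\},\qquad q_k=\frac{(\mathbf x_{k+1}-\mathbf x_k)^{\mathsf T}(\mathbf g_{k+1}-\mathbf g_k)}{\|\mathbf x_{k+1}-\mathbf x_k\|^2}. \tag{1.2}$$

For the first cycle we use the value suggested in [13], namely $\lambda_1=\dots=\lambda_m=\max\{\lambda_0,\|\mathbf g_1\|_\infty\}$.

The algorithm was designed for positron emission tomography (PET). Without a penalty, the reconstruction problem is

$$\min_{\mathbf x\ge\mathbf 0}\ f(\mathbf x)=\sum_i x_i-\sum_j b_j\log[\mathbf A\mathbf x]_j . \tag{1.3}$$

There are $n$ pixels and $p$ detectors. The probability matrix $\mathbf A$ is nonnegative, with unit column sums and no zero row. The counts $\mathbf b\ge\mathbf 0$ have total $B>0$. The *uniform image* is $(B/n)\mathbf 1$.

In [13], AS_CBB is shown to converge globally, and its unit step version is shown to converge R-linearly near a nondegenerate minimizer satisfying the second-order sufficient conditions. The theory was extended to a knapsack constraint in [11] and to polyhedra in [14]. Experiments in [13] suggest that the speed is insensitive to conditioning and that the initial progress on PET problems is fast. One may hope to turn these observations into complexity bounds. The EM algorithm has such a bound: by [19, Corollary 1], its $k$th iterate from the uniform image has error at most $(B\log n)/k$, whatever the data.

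We show that AS_CBB has no comparable guarantee.

* Let $\delta<1/2$, and let $m$ and $\lambda_0$ be arbitrary. For large odd $n=p$, there is a problem (1.3) on which the error, from the uniform image, stays above a third of its initial value for a tower of height $(n-1)/2$ iterations (Theorem 5.2). For the classical nonmonotone line search, the order of this height is sharp (Theorem 6.2).
* Let $\delta\le2/5$ and $\lambda_0<1/10$. There are two-variable problems with condition number about $\kappa$ that require $\Omega(\kappa)$ iterations from an open set of starting points (Theorem 3.2). We give a box-constrained quadratic for every $m$, and a two-pixel PET problem for even $m$. For even $m$ we also give a degenerate nonnegative least squares problem requiring $\Omega(\kappa\log(1/\epsilon))$ iterations. The experiments of [13] use $m=4$.

The two results are complementary. The first uses the standard starting image, but its smallest counts are exponentially small in the length of the stall. The second uses moderate data and selected starting regions.

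The closest lower bounds that we know concern the unconstrained BB method on quadratics. Li and Sun [17] exhibit a trajectory with the factor $(\kappa-1)/(\kappa+1)$ of the steepest descent zigzag [1], and Yang and Yuan [18] prove that this is the worst asymptotic factor. That trajectory is unstable, and in two variables BB converges superlinearly from almost every point [3,6]. Li, Jiang and Hong [16] use an attracting cycle to obtain merely linear convergence on an open set in dimension at least four, for well conditioned problems. We also obtain openness from an attracting cycle, but in dimension two and with a delay proportional to $\kappa$. The nonconvergent cycles of [4,7] occur without a line search, whereas our zigzags pass even the monotone Armijo test.

Several ideas have precedents for other methods. Stable two-cycles of gradient descent with a large constant step are studied in [5]. A chain of obstacles, each lengthening the next delay, appears in [10]. Widely separated data are used against log-barrier methods in [2].

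Section 2 states the assumptions on the line search. Section 3 treats the two-variable examples. The tower is constructed in Sects. 4 and 5. Section 6 proves the upper bound, together with a polynomial bound for a modified method.

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $f^*$ for the optimal value, $\mathbf x^*$ for a minimizer, $\mathbf g_k=\mathbf g(\mathbf x_k)$, and $h_k=1/\lambda_k$. When discussing one step we drop $k$ and write $\boldsymbol\Delta=s\mathbf d$, $\mathbf x^+=\mathbf x+\boldsymbol\Delta$, and $t=sh$. The tower function is defined by $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The $j$-fold iterate of $\exp$ is $\exp^{(j)}$. All arithmetic is exact.

## 2 The line search and the likelihood

Fix $\delta,\eta\in(0,1)$. The stepsize $s_k$ is the first of the numbers $s=1,\eta,\eta^2,\dots$ for which

$$f(\mathbf x_k+s\mathbf d_k)\le f_k^R+\delta s\,\mathbf g_k^{\mathsf T}\mathbf d_k. \tag{2.1}$$

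Our lower bounds assume only that the reference values satisfy

$$f(\mathbf x_k)\le f_k^R\le f(\mathbf x_1). \tag{2.2}$$

Every rule allowed in [13] has this property; see the proof of Theorem 4.1 there. For the upper bound we also assume that, for a fixed memory $M$,

$$f_k^R\le f_k^{\max}:=\max\{f(\mathbf x_{k-i}):0\le i<\min(k,M)\}. \tag{2.3}$$

This includes the monotone rule and the classical nonmonotone rule of [12].

For the constraint $\mathbf x\ge\mathbf 0$, formula (1.1) becomes

$$x_i+d_i=\begin{cases}x_i-hg_i&\text{if } g_i\le0,\\[2pt] x_i^2/(x_i+hg_i)&\text{if } g_i>0.\end{cases} \tag{2.4}$$

In particular, $g_id_i\le0$, $|d_i|\le h|g_i|$, and $-\mathbf g^{\mathsf T}\mathbf d\ge\|\mathbf d\|^2/h$.

Problem (1.3) has a scaling symmetry. Multiplying $\mathbf b$ and $\mathbf x_1$ by $c>0$, and dividing $\lambda_0$ and $\lambda_1$ by $c$, multiplies all iterates and all differences of function values by $c$.

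Also, $\mathbf x^{\mathsf T}\mathbf g(\mathbf x)=\|\mathbf x\|_1-B$ in (1.3), so $\|\mathbf x^*\|_1=B$. If $\mathbf x_1$ is the uniform image, then $\mathbf x^*\le n\mathbf x_1$, and hence

$$f(\mathbf x_1)-f^*\le B\log n. \tag{2.5}$$

## 3 Stable zigzags in two variables

We first consider a model objective $\psi(\xi)+\gamma z$, with bounds on $\xi$ only. It describes an ill conditioned problem in the limit where the smaller curvature vanishes. A unit step sends $z$ to $z-h\gamma$ and $\xi$ to a point $\phi=\phi(\xi,h)$. The reciprocal of the quotient in (1.2) is

$$H(\xi,h)=\frac{(\phi-\xi)^2+h^2\gamma^2}{(\phi-\xi)(\psi'(\phi)-\psi'(\xi))}.$$

A cycle of unit steps, without the safeguard, is therefore the map

$$\mathcal T(\xi_0,h)=(\xi_m,H(\xi_{m-1},h)),\qquad \xi_{j+1}=\phi(\xi_j,h).$$

We use three models.

| | $\psi(\xi)$ | bounds | $\gamma$ | $\bar h$ | $\bar\xi$ | $\hat\xi$ |
|---|---|---|---|---|---|---|
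| (a) | $\xi^2/2$ | $[-1/3,1/3]$ | $-\sqrt5/18$ | $6$ | $1/6$ | $-1/6$ |
| (b) | $(\xi-1)^2/2$ | $[0,\infty)$ | $4/3$ | $10$ | $5/9$ | $5$ |
| (c) | $\xi-\log\xi$ | $[0,\infty)$ | $-\sqrt{15}/17$ | $289/90$ | $17/20$ | $17/12$ |

**Lemma 3.1** *Let $m$ be arbitrary in case (a) and even in cases (b) and (c). Then $(\bar\xi,\bar h)$ is a fixed point of $\mathcal T^2$ at which the Jacobian has spectral radius less than one. Each step of this orbit decreases the model objective by more than $\frac25|\mathbf g^{\mathsf T}\mathbf d|$.*

*Proof* Substitution shows that $\phi(\cdot,\bar h)$ interchanges $\bar\xi$ and $\hat\xi$, and that $H=\bar h$ at both points. The ratios of the decrease to $|\mathbf g^{\mathsf T}\mathbf d|$ in the two steps are

$$\text{(a) } \tfrac58,\ \tfrac58;\qquad \text{(b) } \tfrac12,\ \tfrac{13}{18};\qquad \text{(c) } \tfrac{15}4\left(\log\tfrac53-\tfrac25\right),\ 3\left(\tfrac{11}{15}-\log\tfrac53\right).$$

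All exceed $0.41$.

Let $u$ and $v$ be first-order perturbations of $\log|\xi|$ and $\log h$. The first $m-1$ steps of a cycle act as $(u,v)\mapsto(\alpha_1u+\alpha_2v,v)$. The last step, including the update of $h$, acts by a matrix $\mathbf S$. The Jacobian of $\mathcal T$ in these variables has

$$\det=\alpha_1\det\mathbf S,\qquad \operatorname{tr}=\alpha_1S_{11}+\alpha_2S_{21}+S_{22}.$$

Its spectral radius is less than one precisely when

$$|\det|<1\quad\text{and}\quad|\operatorname{tr}|<1+\det. \tag{3.1}$$

In case (a), near the orbit,

$$|\phi|=\frac{|\xi|}{1/h+|\xi|/(|\xi|+1/3)}-|\xi|,\qquad H=1+\frac{h^2\gamma^2}{(\phi-\xi)^2}.$$

Every step gives $u\mapsto u/9+2v/3$. With $\sigma=9^{1-m}$, we obtain

$$\mathbf S=\begin{pmatrix}1/9&2/3\\-25/27&10/9\end{pmatrix},\qquad \alpha_1=\sigma,\qquad \alpha_2=\tfrac34(1-\sigma).$$

Thus $\det=\frac{20}{27}\sigma$ and $\operatorname{tr}=\frac5{12}+\frac{29}{36}\sigma$, and (3.1) holds for $0<\sigma\le1$.

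In cases (b) and (c), $\phi$ is given by (2.4). Since $m$ is even, a cycle begins with an increasing step and ends with a decreasing step. Every decreasing step acts on $u$ by the first row of $\mathbf S$.

In case (b), $H$ is as above, and an increasing step gives $u\mapsto-u+8v/9$. With $\sigma=(-7/9)^{m/2-1}$,

$$\mathbf S=\begin{pmatrix}7/9&-8/9\\-37/20&8/5\end{pmatrix},\qquad \alpha_1=-\sigma,\qquad\alpha_2=1-\tfrac19\sigma .$$

Thus $\det=\frac25\sigma$ and $\operatorname{tr}=-\frac14-\frac{103}{180}\sigma$, and (3.1) holds for $|\sigma|\le1$.

In case (c), $H=\xi\phi\,(1+h^2\gamma^2/(\phi-\xi)^2)$, and an increasing step gives $u\mapsto-31u/15+2v/5$. With $\sigma=(-341/375)^{m/2-1}$,

$$\mathbf S=\begin{pmatrix}11/25&-2/5\\-43/50&1/10\end{pmatrix},\qquad \alpha_1=-\tfrac{31}{15}\sigma,\qquad\alpha_2=\tfrac{115}{179}-\tfrac{217}{895}\sigma .$$

Thus $\det=\frac{31}{50}\sigma$ and $\operatorname{tr}=-\frac{81}{179}-\frac{18817}{26850}\sigma$. Again (3.1) holds for $|\sigma|\le1$.

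In each case the Jacobian of $\mathcal T^2$ is the square of the one just computed. In case (a) this uses the symmetry $\xi\mapsto-\xi$. □

*Remark* If the bounds in (a) or (b) are removed, the zigzag has $h=2$, and the same calculation gives $\det=2$ for every $m$. In these models the stability is therefore caused by the affine scaling.

Now let $\beta=90/(17\sqrt{15})\approx1.37$, and consider the following problems in $\mathbf x=(y,z)$, with nominal starting points $\bar{\mathbf x}$:

$$\begin{aligned}
&\text{(a)}\quad f=\tfrac12y^2+\tfrac1{2\kappa}(z-\kappa)^2,&&|y|\le\tfrac13,\ z\ge0,&&\bar{\mathbf x}=\left(\tfrac16,\ \kappa\left(1-\tfrac{\sqrt5}{18}\right)\right),\\
&\text{(b)}\quad f=\tfrac12\left(y-\tfrac{3z}{4\kappa}\right)^2+\tfrac1{2\kappa}z^2,&&y,z\ge0,&&\bar{\mathbf x}=\left(\tfrac1{24},\ \tfrac\kappa{10}\right),\\
&\text{(c)}\quad f=y+z-\beta\log y-\beta\kappa\log z,\quad&&y,z\ge0,&&\bar{\mathbf x}=\left(\tfrac{17\beta}{20},\ \tfrac{17\beta\kappa}{17+\sqrt{15}}\right).
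\end{aligned}$$

In each case the Hessian at the minimizer has condition number $(1+o(1))\kappa$ as $\kappa\to\infty$. The minimizer is interior in (a) and (c), and it is the degenerate point $\mathbf 0$ in (b). Problem (c) is (1.3) with $\mathbf A=\mathbf I$.

**Theorem 3.2** *Suppose that $\delta\le2/5$, $\lambda_0<1/10$, and (2.2) holds. Let $m$ be arbitrary in case (a) and even in cases (b) and (c). There are constants $c,r,\kappa_0>0$, depending only on $m$ and $\lambda_0$, with the following property. If $\kappa\ge\kappa_0$ and $|x_{1i}/\bar x_i-1|<r$ for $i=1,2$, then in cases (a) and (c) the AS_CBB iterates satisfy*

$$f(\mathbf x_k)-f^*\ge\tfrac12\,(f(\mathbf x_1)-f^*)\quad\text{for all }k\le c\kappa,$$

*and in case (b) they satisfy*

$$\|\mathbf x_k-\mathbf x^*\|\ge\tfrac12\,(1-11/\kappa)^{k-1}\|\mathbf x_1-\mathbf x^*\|\quad\text{for all }k\ge1 .$$

*Proof* In case (c), first rescale to $\beta=1$ as in Sect. 2. In all three cases we then have $\lambda_0<1/\bar h$ and $\lambda_1=1/\bar h+O(r+1/\kappa)$.

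In cases (a) and (c), put $\xi=y$ and $\zeta=z/\kappa$. The derivative $\partial f/\partial z$ is a smooth function of $\zeta$, equal to $\gamma<0$ at the nominal value $\bar\zeta$. The step in $z$ is therefore unscaled, and it changes $\zeta$ by $O(1/\kappa)$. Near the model orbit, a unit step reproduces the model values of $\phi$, $H$, $\mathbf g^{\mathsf T}\mathbf d$ and the decrease in $f$ with errors $O(1/\kappa+|\zeta-\bar\zeta|)$.

In case (b), put $\tau=3/(4\kappa)$ and $\xi=y/(\tau z)$. Then

$$\mathbf g=\tau z\,\bigl(\xi-1,\ \tfrac43-\tau(\xi-1)\bigr),\qquad z^+/z=1-h/\kappa+O(\kappa^{-2}). \tag{3.2}$$

Divide the step by $\tau z$ and the function values by $(\tau z)^2$. The same four quantities then agree with the model up to errors $O(1/\kappa)$, uniformly in $z>0$.

By Lemma 3.1, in a suitable norm $\mathcal T^2$ maps every small closed ball $U$ about $(\bar\xi,\bar h)$ into a smaller concentric ball. Choose $U$ so small that the $2m$ model steps from any point of $U$ satisfy the decrease inequality of the lemma and keep $h<\min\{1/\lambda_0,10.5\}$. By compactness, these inequalities and the return to $U$ persist when the errors above are at most some $\epsilon_0>0$.

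For small $r$ and large $\kappa$, the initial state lies in $U$. As long as the errors are at most $\epsilon_0$, all unit steps are accepted, the safeguard is inactive, and the state returns to $U$ every $2m$ steps.

In case (b) this continues forever, and (3.2) gives $z^+\ge(1-11/\kappa)z$. Since $z_1\ge\|\mathbf x_1\|/2$, the estimate follows.

In cases (a) and (c), it takes at least $c\kappa$ steps for $\zeta$ to leave a small fixed neighborhood of $\bar\zeta$. During these steps, $f-f^*=\kappa\chi(\zeta)+O(1)$, where $\chi(\zeta)=(\zeta-1)^2/2$ in (a) and $\chi(\zeta)=\zeta-1-\log\zeta$ in (c). Since $\chi(\bar\zeta)>0$, the estimate follows when the neighborhood is small enough. □

## 4 A cascade of delays

The tower results from two features of AS_CBB. By (2.4), a unit step roughly squares a small component whose gradient is positive. This is the quadratic decay in [13, Proposition 5.1]. On the other hand, the BB steps raise a component that has fallen far below its optimal value by only a bounded factor each. While one pixel spends $N$ steps recovering, a second is squared $N$ times, and it then needs about $2^N$ steps to recover.

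A nonmonotone search could lift the second pixel in one long step. To prevent this, we pair it with a decoy pixel whose much larger gradient forces a short step just before $\lambda_k$ is recomputed.

In this section and in Lemma 5.1, we assume $\lambda_0=1$ and $\delta<1/2$, and we take $n=2J+1$ sufficiently large in terms of $m,\delta,\eta$. Every $o(1)$ tends to zero as $n\to\infty$, uniformly in all variables other than $m,\delta,\eta$. The relation $P\sim Q$ means $P=(1+o(1))Q$.

Define

$$\mu=n^4,\qquad N_1=2m,\qquad N_{j+1}=n2^{N_j-1}N_j,\qquad L_j=nN_j .$$

Each $N_j$ is a multiple of $m$, and

$$N_j\ge\operatorname{tow}(j),\qquad L_j\ge2n,\qquad L_{j+1}=n2^{N_j-1}L_j\ge2nL_j. \tag{4.1}$$

Number the pixels and the detectors $0,\dots,n-1$. Pixels $2j-1$ and $2j$ have *level* $j$ and weights $w_{2j-1}=10$ and $w_{2j}=20$. Set

$$b_i=\exp(-\tfrac35w_iL_j)\ \text{ for $i$ of level $j$},\qquad b_0=n\mu-\sum_{i\ge1}b_i .$$

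The uniform image is $\mathbf x_1=\mu\mathbf 1$. For parameters $a_i\in[0,1/(4n)]$, to be chosen in Sect. 5, define a probability matrix by

$$[\mathbf A\mathbf x]_0=y:=x_0+\sum_{i\ge1}a_ix_i,\qquad[\mathbf A\mathbf x]_i=(1-a_i)x_i\quad(i\ge1).$$

Up to a constant, $f=F-\sum_{i\ge1}b_i\log x_i$, where $F=\sum_ix_i-b_0\log y$. Put

$$\rho=b_0/y,\qquad r_i=b_i/x_i,\qquad c_i=b_i/x_i^2=r_i^2/b_i .$$

Then $g_0=1-\rho$, and $g_i=1-a_i\rho-r_i$ for $i\ge1$.

We will keep the iterates in the set

$$\Omega=\{\mathbf x>\mathbf 0:\ x_0\ge\mu,\ y\le3\sqrt n\,\mu\}.$$

On this set,

$$\sqrt n/4\le\rho\le n,\qquad \tfrac34-r_i\le g_i\le1-r_i\quad(i\ge1). \tag{4.2}$$

Thus $x_0$ increases along any step from $\Omega$, and $\|\nabla^2F\|\le2n/\mu$ along that step. With $\bar c_i=b_i/(x_ix_i^+)$, the quotient (1.2) satisfies

$$0\le q-\sum_{i\ge1}\bar c_i\Delta_i^2/\|\boldsymbol\Delta\|^2\le2n/\mu. \tag{4.3}$$

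**Lemma 4.1** *Consider a step from $\mathbf x\in\Omega$ with $s=1$ or $s\le\eta$, and let $i\ge1$.*

1. *We have $t(r_i-1)\le\Delta_i\le tr_i$.*
2. *If $g_i\le0$, then $\bar c_i\le c_i$. If $g_i>0$, then $r_i<1$ and $\bar c_i\Delta_i^2\le r_is^2h/(1-\eta)$.*
3. *If $t\le b_i$, then $r_i(\mathbf x^+)\le\max\{r_i,1\}$.*

*Moreover, with the sums restricted to $i\ge1$,*

$$f(\mathbf x+\mathbf d)-f(\mathbf x)-\mathbf g^{\mathsf T}\mathbf d\le\frac n\mu\|\mathbf d\|^2+\frac{h^2}2\sum_{g_i\le0}c_ir_i^2+\frac h{1-\eta}\sum_{g_i>0}r_i. \tag{4.4}$$

*Proof* Part 1 follows from (2.4) and (4.2). If $g_i\le0$, then $x_i^+\ge x_i$, which gives parts 2 and 3.

Suppose that $g_i>0$. Then $r_i<1$ and $|d_i|\le\min\{x_i,h\}$. For $s=1$, we have $|d_i|/x_i^+=hg_i/x_i$, so $\bar c_id_i^2\le r_ih$. For $s\le\eta$, we have $x_i^+\ge(1-\eta)x_i$ and $d_i^2\le x_ih$. This proves part 2. If $t\le b_i$, then $|\Delta_i|\le b_i(1-r_i)\le x_i-b_i$, which proves part 3.

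To obtain (4.4), add the Taylor remainders of $F$ and of the terms $-b_i\log x_i$. The latter remainder is at most $c_id_i^2/2$ if $d_i\ge0$. By convexity it is always at most $\bar c_id_i^2$. Now use parts 1 and 2. □

Fix a level $j$, and abbreviate $L=L_j$, $T=2j-1$ and $D=2j$. Pixel $T$ is the one that recovers slowly, and $D$ is its decoy. Their counts are $b_T=e^{-6L}$ and $b_D=e^{-12L}$. Call $\mathbf x\in\Omega$ *admissible* if

$$e^{3.5L}\le r_T\le e^{4.5L},\qquad r_D\le e^{8.25L},$$

if $r_i\le e^{9L_l}$ for the pixels of each level $l<j$, and if $r_i\le1/4$ for the pixels of level greater than $j$. Define

$$R^2=r_T^2+r_D^2,\qquad\Phi=(r_T^2c_T+r_D^2c_D)/R^2 .$$

At an admissible point,

$$e^{13L}\le c_T\le e^{15L},\qquad c_D\le e^{28.5L}.$$

By (4.1), pixels of lower level have $r_i\le e^{9L/n}$ and $c_i\le e^{30L/n}$. Pixels of higher level have $g_i\in[1/2,1]$. By (4.2), for every $h>0$,

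$$-\mathbf g^{\mathsf T}\mathbf d\ge h\sum_{i=T,D}\max\{r_i-1,0\}^2\sim hR^2. \tag{4.5}$$

**Lemma 4.2** *Let $\mathbf x$ be admissible and let $1\le\lambda\le e^{29L}$.*

1. *If a step with $s=1$ or $s\le\eta$ satisfies $tc_T\le3$, then*
$$\Phi(\mathbf x^+)\le(1+o(1))\min\{\Phi(\mathbf x),q\},\qquad q\le e^{29L},\qquad\|\boldsymbol\Delta\|_1\le e^{-4L}.$$
2. *If $h\Phi(\mathbf x)\le\frac32-\delta$, then $hc_T\le3$ and the unit step is accepted.*

*Proof* In part 1, $t\le3e^{-13L}\le b_i$ for every pixel of level at most $j$. Lemma 4.1 and the bound $|\Delta_0|\le tn$ give

$$x_T\le x_T^+\le4x_T,\qquad\|\boldsymbol\Delta\|\sim tR,\qquad\|\boldsymbol\Delta\|_1\le nte^{8.25L}\le e^{-4L}.$$

By (4.3) and Lemma 4.1(2),

$$q\le1+e^{28.5L}+\frac{2n\lambda}{(1-\eta)R^2}\le e^{29L}.$$

To estimate $\Phi$, suppose first that $r_D\le e^L$. By Lemma 4.1(3), the same holds at $\mathbf x^+$. At both points, $r_D=o(r_T)$ and $r_D^2c_D\le e^{16L}$, while $r_T^2c_T\ge e^{20L}/256$. Hence

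$$\Phi(\mathbf x^+)\sim c_T(\mathbf x^+)\le\bar c_T\le c_T(\mathbf x)\sim\Phi(\mathbf x).$$

Since (4.3) gives $q\ge(1-o(1))\bar c_T$, the estimate follows.

Suppose next that $r_D>e^L$. For $i=T,D$, we have $\Delta_i\sim tr_i$ and $x_i^+/x_i\sim\theta_i:=1+tc_i$. Summing over these two indices,

$$\Phi(\mathbf x^+)\sim\frac{\sum r_i^2\theta_i^{-2}\,c_i/\theta_i^{2}}{\sum r_i^2\theta_i^{-2}}\le\frac{\sum r_i^2\theta_i^{-2}\,c_i/\theta_i}{\sum r_i^2\theta_i^{-2}}\le\frac{\sum r_i^2\,c_i/\theta_i}{\sum r_i^2}.$$

The last inequality holds because $c_i/\theta_i$ increases with $c_i$, while $\theta_i^{-2}$ decreases. The final expression is at most $\Phi(\mathbf x)$. Since $\bar c_i\sim c_i/\theta_i$, it is also at most $(1+o(1))q$ by (4.3). This proves part 1.

For part 2, observe that $c_T\le2\Phi$. This is clear if $r_D\le r_T$, and otherwise $c_D\ge c_T$ because $b_D<b_T$. Hence $hc_T\le3$, and $\|\mathbf d\|\sim hR$. As $h\le1$, the right side of (4.4) is at most

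$$\tfrac12h^2R^2\Phi+o(hR^2)\le\left(\tfrac34-\tfrac\delta2+o(1)\right)hR^2 .$$

Since $\frac34-\frac\delta2<1-\delta$, it follows from (4.5) and (2.2) that $s=1$ satisfies (2.1). □

Let $K_1$ be a positive multiple of $m$, and put $K_{j+1}=K_j+N_j$. For a run started from $\mu\mathbf 1$, let $(\mathrm H_j)$ be the following conditions at iteration $K_j$:

$$\begin{aligned}
&x_0\ge\mu,\qquad y\le3\sqrt n\,\mu-n+j,\qquad\lambda\le e^{29L_j/n},\\
&|\log x_i+w_in^{l-j}L_j|\le32L_j/n&&\text{for $i$ of level }l\ge j,\\
&r_i\le e^{9L_l}&&\text{for $i$ of level }l<j .
\end{aligned}$$

**Proposition 4.3** *If $j\le J$ and $(\mathrm H_j)$ holds, then $\mathbf x_k\in\Omega$ for $K_j\le k\le K_{j+1}$, and $(\mathrm H_{j+1})$ holds.*

*Proof* We prove the following statement by induction on $k\in[K_j,K_{j+1})$:

(P) The point $\mathbf x_k$ is admissible, $\lambda_k\le e^{29L}$, and $s_kh_kc_T(\mathbf x_k)\le3$. Moreover, $s_k<1$ if and only if $k=K_j$.

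Let $K_j\le k\le K_{j+1}$, and assume (P) at all indices in $[K_j,k)$. We first locate $\mathbf x_k$.

By Lemma 4.2, $\lambda_k\le e^{29L}$, and $y$ has increased by at most $N_je^{-4L}\le1$ since iteration $K_j$. Thus $\mathbf x_k\in\Omega$. The component $x_T$ has grown by a factor between $1$ and $4^{N_j}\le e^{2L/n}$. Together with $(\mathrm H_j)$ and Lemma 4.1(3), this gives

$$|\log r_T-4L|\le34L/n,\qquad r_D\le e^{(8+32/n)L}. \tag{4.6}$$

Lemma 4.1(3) also preserves the bounds for the lower levels.

Now let $i$ have level $l>j$. In the preceding steps, $g_i\in[1/2,1]$ and $x_i\le1$. The step at $K_j$ changes $\log x_i$ by at most $|\log(1-\eta)|\le L$. In each later step, (2.4) gives

$$|\log x_i^+-2\log x_i|=|\log(x_i+hg_i)|\le30L .$$

After $\nu=\max\{k-K_j-1,0\}$ unit steps, it follows that

$$|\log x_{ki}+2^\nu w_in^{l-j}L|\le32\cdot2^\nu L. \tag{4.7}$$

If $k=K_{j+1}$, then $2^\nu L=L_{j+1}/n$, and the estimates obtained so far give $(\mathrm H_{j+1})$.

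If $k<K_{j+1}$, then $2^\nu L\le L_{j+1}/(2n)$. Since $n^{l-j-1}L_{j+1}\le L_l$, inequality (4.7) gives $-\log x_{ki}\le(w_i+1)L_l/2$. Therefore $r_i\le e^{-L_l/2}\le1/4$. Together with (4.6), this shows that $\mathbf x_k$ is admissible. It remains to examine step $k$.

Suppose that $k=K_j$. By (2.1), (2.2) and (2.5), we have $\delta s|\mathbf g^{\mathsf T}\mathbf d|\le n^5\log n$. Also $R\ge r_D\ge e^{(8-32/n)L}$. Hence (4.5) gives

$$t\le\frac{2n^5\log n}{\delta R^2}\le e^{-15L}\le1/c_T .$$

Since $h\ge e^{-29L/n}$, we have $s<1$.

Suppose that $k>K_j$, and let $k'$ be the largest multiple of $m$ that is less than $k$. Then $k'\ge K_j$ and $\lambda_k\ge q_{k'}$. At most $m$ applications of Lemma 4.2(1) give

$$\Phi(\mathbf x_k)\le(1+o(1))^mq_{k'}\le\left(\tfrac32-\delta\right)\lambda_k .$$

Lemma 4.2(2) now gives (P). □

## 5 Lower bound for the uniform starting image

It remains to choose $\mathbf A$ so that the algorithm reaches $(\mathrm H_1)$. We use the Poincaré–Miranda theorem [15]: a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for every $i$, its $i$th component is nonpositive on the lower $i$th face and nonnegative on the upper $i$th face.

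**Lemma 5.1** *Let $\lambda_1\ge1$ be any continuous function of $\mathbf a=(a_i)$. Let $K_1$ be the multiple of $m$ in $[\mu+n^3,\mu+n^3+m)$. There is an $\mathbf a\in[0,1/(4n)]^{n-1}$ such that $\mathbf x_k\in\Omega$ for $k\le K_1$ and $(\mathrm H_1)$ holds.*

*Proof* Consider an auxiliary iteration from $\mu\mathbf 1$. It takes unit steps (2.4), with $h=1/\lambda_1$ in the first cycle and $h=1$ afterwards, and for $i\ge1$ it replaces $g_i$ by

$$\tilde g_i=1-a_i\rho-\min\{r_i,1/4\}.$$

Its iterates depend continuously on $\mathbf a$.

While the iterates lie in $\Omega$, we have $\tilde g_i\in[1/2,1]$, so each $x_i$ with $i\ge1$ decreases. Also $0\le\Delta_0\le\rho\le\min\{n,n\mu/x_0\}$, so $x_0^2$ increases by at most $3n\mu$ per step. Since $K_1\le2\mu$, induction shows that for $k\le K_1$,

$$x_0\ge\mu,\qquad y\le\sqrt{6n+1}\,\mu+\mu/4\le3\sqrt n\,\mu-n .$$

For $i$ of level $l$, define the target

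$$\tau_i=\exp(-w_in^{l-1}L_1)\in[\exp(-40mn^J),1).$$

If $a_i=1/(4n)$, then (4.2) gives $\tilde g_i\le1-2/n$. Hence

$$x_{K_1,i}\ge\mu-K_1(1-2/n)\ge1>\tau_i.$$

If $a_i=0$, then each step after the first cycle reduces $x_i$ by $x_i\tilde g_i/(x_i+\tilde g_i)$. This is at least $1-2/n^2$ when $x_i\ge n^2$, and at least $1/6$ when $x_i\ge1/4$. Thus $x_i\le1/4$ after $\mu+O(n^2)$ steps. Since $2x_i^+\le(2x_i)^2$ whenever $h=1$, we obtain

$$x_{K_1,i}\le2^{-2^{n^3/2}}<\tau_i.$$

The Poincaré–Miranda theorem therefore provides an $\mathbf a$ with $x_{K_1,i}=\tau_i$ for all $i\ge1$.

For this $\mathbf a$, we check that AS_CBB follows the auxiliary iteration. If $k<K_1$, then $x_{ki}\ge x_{K_1-1,i}\ge\sqrt{\tau_i/2}$. By (4.1), $b_i\le\tau_i^{3/5}$. Consequently,

$$r_i\le2\tau_i^{1/10}\le2e^{-2n},$$

and $\tilde g_i=g_i$.

Next, $\|\mathbf d\|\ge d_0\ge h$, so $|\mathbf g^{\mathsf T}\mathbf d|\ge\max\{\|\mathbf d\|^2,h\}$. The right side of (4.4) is therefore $o(|\mathbf g^{\mathsf T}\mathbf d|)$, and the unit step is accepted.

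Finally, (4.3) gives $q_k=o(1)$. For $k\le m$ this follows from $\bar c_i\le b_i$. For $k>m$ it follows from Lemma 4.1(2) and $\|\mathbf d\|\ge1$. Thus (1.2) gives $\lambda_k=1$ for $m<k\le K_1$, and all parts of $(\mathrm H_1)$ hold. □

**Theorem 5.2** *Fix $m\ge1$, $\lambda_0>0$, $\eta\in(0,1)$ and $\delta\in(0,1/2)$. For every sufficiently large odd $n$, there is a problem (1.3) with $p=n$ and $B=n^5/\lambda_0$ having the following properties.*

1. *The entries of $\mathbf A-\mathbf I$ have magnitude at most $1/(4n)$. The minimizer is unique and strictly positive, and the Hessian there is positive definite.*
2. *For all reference values satisfying (2.2), the AS_CBB iterates from the uniform image satisfy*
$$f(\mathbf x_k)-f^*\ \ge\ \tfrac13B\log n\ \ge\ \tfrac13\,(f(\mathbf x_1)-f^*)\qquad\text{for all }k\le\operatorname{tow}\!\left(\tfrac{n-1}2\right).$$

*Proof* Rescale by $c=\lambda_0$ as in Sect. 2. The safeguard becomes $1$, the total count becomes $n\mu$, and the first parameter becomes $\max\{1,\|\mathbf g_1\|_\infty/\lambda_0\}$, which is continuous in $\mathbf a$. Take the problem given by Lemma 5.1. By Proposition 4.3, $\mathbf x_k\in\Omega$ for all $k\le K_{J+1}$. By (4.1), $K_{J+1}\ge N_J\ge\operatorname{tow}(J)$.

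The matrix $\mathbf A$ is invertible, $\mathbf b>\mathbf 0$, and the solution of $\mathbf A\mathbf x=\mathbf b$ is positive. This proves part 1 and shows that

$$f(\mathbf x)-f^*=\sum_j\left([\mathbf A\mathbf x]_j-b_j+b_j\log\frac{b_j}{[\mathbf A\mathbf x]_j}\right).$$

Every term is nonnegative. On $\Omega$, the term $j=0$ is at least $b_0(\log(\sqrt n/4)-1)$, which exceeds $\frac13B\log n$ for large $n$. Inequality (2.5) completes the proof. □

For comparison, the bound of [19] shows that the fourth EM iterate has error at most $\frac14B\log n$ on the same problem.

## 6 Upper bounds

We now allow arbitrary data in (1.3). The starting point is the uniform image, and $0<\epsilon\le1$. In the proofs we rescale to $B=1$ and put

$$v_j(\mathbf x)=[\mathbf A\mathbf x]_j/[\mathbf A\mathbf x_1]_j .$$

Each $v_j$ is $n$ times a convex combination of the components of $\mathbf x$.

**Lemma 6.1** *Let $B=1$, $\mathbf x>\mathbf 0$ and $f(\mathbf x)\le f(\mathbf x_1)$. Then $\|\mathbf x\|_1\le2n$, and $v_j\ge e^{-2n/b_j}$ whenever $b_j>0$. If also $f(\mathbf x)-f^*>\epsilon$, then*

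$$-\mathbf g^{\mathsf T}\mathbf d\ge\frac{\epsilon^2}{16n^4(\lambda+1)}.$$

*Proof* We have $\|\mathbf x\|_1-1\le\sum_jb_j\log v_j$ and $v_j\le n\|\mathbf x\|_1$. Hence $\|\mathbf x\|_1\le1+\log n+\|\mathbf x\|_1/2$, which gives the first bound. The same inequalities then give $-b_j\log v_j\le1+\log(2n^2)\le2n$.

By convexity, $\epsilon<\mathbf g^{\mathsf T}(\mathbf x-\mathbf x^*)$, and $\|\mathbf x^*\|_1=1$. Thus some $i$ has either $g_i\le-\epsilon/2$ or $g_ix_i\ge\epsilon/(2n)$. In the first case, $-g_id_i=g_i^2/\lambda$. In the second, since $g_i\le1$,

$$-g_id_i=\frac{(g_ix_i)^2}{\lambda x_i^2+g_ix_i}\ge\frac{\epsilon^2}{4n^2(4n^2\lambda+2n)}.$$

Either estimate suffices. □

**Theorem 6.2** *Assume (2.2) and (2.3), and let*

$$Z=\max\{n,\ p,\ 1/\epsilon,\ B\lambda_1,\ 1/(B\lambda_0)\}.$$

*For every problem (1.3), AS_CBB started from the uniform image has an iterate with $f(\mathbf x_k)-f^*\le\epsilon B$ and*

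$$k\le\exp^{(4p+2)}(CZ),$$

*where $C$ depends only on $\delta$, $\eta$ and $M$.*

*Proof* Put $Y_l=\exp^{(4l)}(CZ)$. One of the $p+1$ intervals $(1/Y_{l+1},1/Y_l]$, $0\le l\le p$, contains no $b_j$. Fix such an $l$, and set $Y=Y_l$ and $K=\lfloor\exp^{(2)}(Y)\rfloor$. Suppose that the error exceeds $\epsilon$ for all $k\le K$.

By (2.4) and Lemma 6.1, $x_i^+\ge x_i^2/(3Z)$. Hence $x_{ki}\ge(3Z^2)^{-2^{k-1}}$.

The norm of the Hessian is at most

$$W(\mathbf x)=n^2\sum_jb_j/v_j^2.$$

Consider this sum at $\mathbf x_k$ with $k\le K$. By Lemma 6.1, the counts $b_j>1/Y$ contribute at most $e^{4nY}$. For large $C$, the other counts contribute at most $p(3Z^2)^{2^K}/\exp^{(4)}(Y)\le1$. Thus

$$W(\mathbf x_k)\le\Lambda:=2Z^2e^{4ZY}.$$

Since $W$ is convex, this bound also holds between consecutive iterates. It follows that $\lambda_k\le\Lambda$ for $k\le K$.

For $s\le1/2$, we have $\mathbf x_k+s\mathbf d_k\ge\mathbf x_k/2$, so $W\le4\Lambda$ at the trial point. The Taylor remainder is then at most $2\Lambda s^2|\mathbf g_k^{\mathsf T}\mathbf d_k|/\lambda_k$. Hence (2.1) holds whenever $s\le(1-\delta)\lambda_k/(2\Lambda)$, and $s_k\ge\eta(1-\delta)/(2Z\Lambda)$. Lemma 6.1 now gives

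$$f(\mathbf x_{k+1})\le f_k^{\max}-\frac{\delta\eta(1-\delta)}{64Z^7\Lambda^2}.$$

Therefore $f_k^{\max}$ falls by at least this amount every $M$ iterations. By (2.5), $K\le C'Z^{12}e^{8ZY}$, where $C'$ depends only on $\delta,\eta,M$. Since $Y\ge CZ$, this contradicts the definition of $K$ when $C$ is large. □

For $p=n$, $B=n^5/\lambda_0$ and $\epsilon=1$, the number $Z$ is polynomial in $n$, because $\|\mathbf g_1\|_\infty\le n$. Under (2.3) and $\delta<1/2$, the worst-case iteration count on this class is thus a tower of height $\Theta(n)$.

The search direction itself is compatible with a polynomial bound. It suffices to bound $\lambda_k$ from above, search monotonically, and omit the unit trial step.

**Theorem 6.3** *Apply (1.1) to (1.3) from the uniform image, with arbitrary $\lambda_k\in[\lambda_0,\lambda_{\max}]$, with $f_k^R=f(\mathbf x_k)$, and with trial steps $\eta,\eta^2,\dots$. Let*

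$$Z=\max\{n,\ 1/\epsilon,\ B\lambda_{\max},\ 1/(B\lambda_0)\}.$$

*Then $f(\mathbf x_k)-f^*\le\epsilon B$ after at most $CZ^{22}$ iterations, where $C$ depends only on $\delta$ and $\eta$.*

*Proof* While the error exceeds $\epsilon$, Lemma 6.1 gives $G:=-\mathbf g^{\mathsf T}\mathbf d\ge1/(32Z^7)$. Put $\omega(z)=z-\log(1+z)$ and $z_i=sd_i/x_i$. Jensen's inequality gives the usual EM majorization [9]:

$$f(\mathbf x+s\mathbf d)-f(\mathbf x)+sG\le\sum_i(1-g_i)\,x_i\,\omega(z_i). \tag{6.1}$$

Let $\sigma=cZ^{-8}$, where $c>0$ is small in terms of $\delta$ and $\eta$. Suppose that a trial step $s\le\sigma$ is rejected. Then the left side of (6.1) exceeds $(1-\delta)sG$. The components with $g_i>0$ have $|z_i|\le s$, so they contribute at most $2ns^2\le(1-\delta)sG/2$ to the right side. Since $\omega(z)\le z^2/2$ for $z\ge0$, some component with $g_i<0$ satisfies

$$(1-g_i)\,d_iz_i>(1-\delta)G/n .$$

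For this component, $(1-g_i)d_i\le\sqrt{G/\lambda}+G\le7Z^4G$. Hence $z_i>(1-\delta)/(7Z^5)$.

Call an iteration *short* if $s_k\le\eta\sigma$. In a short iteration the trial step $s_k/\eta$ was rejected. Thus one component grows by a factor of at least $1+\eta(1-\delta)/(7Z^5)$, and every component is multiplied by at least $1-\sigma$. For small $c$, the potential $\sum_i\log x_i$ therefore increases by at least $\eta(1-\delta)/(28Z^5)$.

Every other iteration reduces $f$ by at least $\delta\eta\sigma/(32Z^7)$. By (2.5), there are $O(Z^{16})$ such iterations, and each lowers the potential by at most $n|\log(1-\eta)|$. The potential starts at $-n\log n$ and never exceeds $n\log(2n)$. Hence there are $O(Z^{22})$ short iterations. □

If $\lambda_0$ and $\lambda_{\max}$ are fixed multiples of $1/B$, this bound depends only on $n$, $\epsilon$ and fixed constants. We have not tried to optimize the exponent.

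## 7 Conclusions

For an Armijo parameter below $1/2$, the convergence of AS_CBB on PET likelihoods cannot be strengthened to a data-independent bound built from a fixed number of exponentials. For the classical line search and polynomially bounded normalized parameters, the worst case over square systems is a tower whose height is proportional to the number of pixels. The cause is the quadratic decay of small components, which accelerates local convergence when those components belong at zero and produces long recoveries when they do not.

The insensitivity to conditioning observed in [13] also fails on open sets of starting points, already in two variables and at the cycle length used in the experiments. On the PET problem, both obstructions disappear when the method is damped, monotone, and has suitably bounded $\lambda_k$. We have not determined the exact constant in the height of the tower, or whether a stable two-pixel example exists for every odd cycle length.
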